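# The Canonical Decomposition of a Non-Modular Loss Is Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu and Blaschko construct a convex surrogate for a general loss by splitting it into a submodular and a supermodular component, the latter chosen by a linear program. We ask what the solutions of this program can be. We prove that every non-empty rational polytope occurs as its solution set, already for increasing losses of degree three. In particular, the decomposition is not unique, contrary to the original claim. The construction encodes exponentially large linear systems in small losses. It follows that, for cubic losses on $p$ labels, no algorithm evaluates the surrogate to constant accuracy in time $2^{o(p)}$, and that deciding whether a non-negative submodular component is possible is EXPTIME-complete. We also show that the canonical component of an increasing loss can be exponentially larger than the loss, and we compute it in closed form for the Sørensen-Dice loss.

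## 1 Introduction

A loss on $p$ simultaneous binary predictions can be viewed as a set function $l$ of the mistakes. Yu and Blaschko [1] write $l=f+g$, apply the Lovász hinge [2] to the submodular part $f$, and apply slack rescaling [3] to the supermodular part $g$. Their *canonical* choice $g=\mathbf Dl$ minimizes $\sum_A g(A)$. They state that this choice is unique, and their running-time guarantee assumes efficient access to it. Their surrogate $\mathbf B_{\mathbf D}$ extends the loss exactly when $f\ge0$, and they leave open which losses allow this.

This raises a basic question: **which functions can the operator $\mathbf D$ return?**

Earlier work does not answer it. Decompositions always exist [4], though they may be expensive to find [5]. Brandenburg, Grillo and Hertrich [6] show that they form a polyhedron whose bounded faces consist of the irreducible decompositions. Deza and Hall [7] search for good decompositions by semidefinite programming, and Bérczi et al. [8] study monotone decompositions of submodular functions. Bai and Bilmes [9] give an increasing function with no decomposition into increasing parts. The hardness of testing submodularity begins only at degree four [10, 11], so it gives no lower bound for cubic losses.

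We show that $\mathbf D$ is universal on increasing cubic losses, in the sense in which transportation polytopes [12] and the local marginal polytope [13] are universal. Our encoding is moreover exponentially succinct, so the resulting lower bounds need no complexity assumption.

Section 2 fixes notation. Section 3 defines a class of succinct linear systems (Section 3.1), associates a cubic loss with each (Section 3.2), and identifies its canonical decompositions with the solutions of the system (Section 3.3). Section 4 treats the uniqueness, size and complexity of $\mathbf D$, and the open problem of [1]. Section 5 treats the Sørensen-Dice loss.

## 2 Decompositions of non-modular loss functions

A loss is a set function $l$ on a base set $V$, with $|V|=p$ and $l(\emptyset)=0$. We identify a set with its indicator vector $x$, so that $l$ is a multilinear polynomial. We call $l$ *cubic* if its degree is at most three. Algorithms receive its list of coefficients.

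Write $\partial_i\phi(A)=\phi(A\cup\{i\})-\phi(A\setminus\{i\})$ and $\partial_{ij}=\partial_i\partial_j$ for $i\neq j$. A function is supermodular iff all $\partial_{ij}\phi\ge0$. Let $\mathcal G_+$ be the set of non-negative supermodular functions that vanish at $\emptyset$.

**Definition 1.** A function $g\in\mathcal G_+$ is *admissible* for $l$ if $l-g$ is submodular, that is, if $\partial_{ij}g\ge\partial_{ij}l$ for all pairs. An admissible $g$ is *tight* if $g\le l$. It is *canonical* if it minimizes $\sum_{A\subseteq V}g(A)$ among admissible functions. The set of canonical functions is $\mathcal D(l)$.

Thus $\mathcal D(l)$ is the arg min in [1, Definition 6]. A large multiple of $\binom{|A|}2$ is admissible, so $\mathcal D(l)$ is a non-empty polytope. It is rational if $l$ is integer-valued.

For labels $y$ and scores $h$, put $z_i=1-y^ih^i$. The surrogate of [1] built from an admissible $g$ is
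$$\mathbf B_g(z)=\big(\hat f(z)\big)_++\max_{A\subseteq V}\,g(A)\Big(1-2\sum_{i\in A}(1-z_i)\Big),$$
where $\hat f$ is the Lovász extension of $f=l-g$. The operator $\mathbf B_{\mathbf D}$ takes $g$ to be canonical.

### 2.1 Mathematical preliminaries

We use three elementary facts.

- A supermodular function that is zero at $\emptyset$ and non-negative on singletons is increasing, so it lies in $\mathcal G_+$.
- A product of non-negative increasing supermodular functions of disjoint sets of variables has the same three properties.
- If $g$ is increasing and $i,j\in A$, then
$$g(A)\ge g(A\setminus\{i,j\})+\partial_{ij}g(A).\tag{1}$$

**Proposition 1.** For every admissible $g$ and every $A\subseteq V$,
$$\mathbf B_g(\mathbf 1_A)=\max\{l(A),g(A)\},\qquad \mathbf B_g(\tfrac12\mathbf 1_A)=\tfrac12\big(l(A)-g(A)\big)_+.$$

*Proof.* We have $\hat f(c\mathbf 1_A)=cf(A)$ for $c\ge0$. At $z=\mathbf 1_A$, the slack factor is $1$ on subsets of $A$ and negative elsewhere, so the maximum is $g(A)$. At $z=\frac12\mathbf 1_A$, it is non-positive on every non-empty set, so the maximum is $0$. ∎

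In particular, $\mathbf B_g$ extends $l$ iff $g$ is tight, as in [1, Theorem 4].

**Proposition 2.** If $l$ has degree at most two, or if $p\le3$, then $\mathcal D(l)$ is a single point.

*Proof.* In the first case let $a_{ij}$ be the quadratic coefficients of $l$. Then $g^*=\sum_{i<j}(a_{ij})_+x_ix_j$ is admissible, and $g-g^*\in\mathcal G_+$ for every admissible $g$.

Now let $p=3$. Removing the linear part of $g$ preserves admissibility, so a canonical function has the form $\sum_{i<j} c_{ij}x_ix_j+tx_1x_2x_3$. The constraints are $c_{ij}\ge b_{ij}$ and $c_{ij}+t\ge b'_{ij}$, where $b_{ij},b'_{ij}$ are the positive parts of the two values of $\partial_{ij}l$. For fixed $t$, the unique best choice is $c_{ij}=\max\{b_{ij},b'_{ij}-t\}$. The objective $t+2\sum c_{ij}$ is then convex and piecewise linear in $t$. All its slopes are odd integers, so it has one minimizer. ∎

## 3 A universal family of cubic losses

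### 3.1 Succinct linear systems

**Definition 2.** A *system* $\Sigma$ consists of:

- Boolean variables $\xi\in\{0,1\}^n$, where $n\ge0$;
- unknown functions $u_s:\{0,1\}^n\to[0,1]$, indexed by a set $W$ of size $r\ge1$, where $u_s$ may depend only on the variables in a prescribed set $J_s$;
- $m$ constraints of the form $\sum_{s\in R}u_s(\xi)\ge\kappa(\xi)$ or $\sum_{s\in R}u_s(\xi)\le\kappa(\xi)$, each required for all $\xi$, where $R\subseteq W$ and $\kappa$ is affine with integer coefficients.

Its set of solutions is $\operatorname{Sol}(\Sigma)$.

The sets $J_s$ are borrowed from dependency quantified Boolean formulas [14].

We first pack all the unknowns into one set function. Let $U=[n]\sqcup W\sqcup Y$ with $Y=\{a,b,a',b'\}$, and write subsets of $U$ as $S=(\xi,R,T)$. Define
$$\chi(T)=|T\cap\{a,b\}|-|T\cap\{a',b'\}|,\qquad \gamma_u(\xi,R,T)=\chi(T)\sum_{s\in R}u_s(\xi).$$
Let $H$ consist of all pairs inside $W$, all pairs inside $Y$, and all pairs $\{s,i\}$ with $s\in W$ and $i\in[n]\setminus J_s$.

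Consider the following $14+2r+m$ inequalities on a function $\gamma:2^U\to\mathbb R$, counting each equation twice:

1. $\gamma(\cdot,\cdot,T)=0$ for each of the six sets $T$ with $\chi(T)=0$;
2. $\gamma(\cdot,\emptyset,\{a\})=0$, and $0\le\gamma(\cdot,\{s\},\{a\})\le1$ for each $s\in W$;
3. $\gamma(\cdot,R,\{a\})\ge\kappa$, or $\le\kappa$, for each constraint of $\Sigma$.

Each inequality bounds $\gamma$ by an affine function on a subcube. Hamming distance to a subcube is affine on $\{0,1\}^U$. Subtract an integer multiple of this distance from each lower bound, so that it is at most $-2r$ off its subcube. Likewise, make each upper bound at least $2r$ off its subcube.

This gives affine lower bounds $\alpha_k$ ($k\in I_1$) and upper bounds $\beta_k$ ($k\in I_2$) on the whole cube, with $I_1\cap I_2=\emptyset$. By item 1, some $\alpha_k$ and some $\beta_k$ vanish at $\emptyset$. Let
$$\Gamma=\{\gamma:\ \partial_{ij}\gamma\ge0\text{ for }\{i,j\}\in H,\ \ \gamma\ge\alpha_k\text{ for }k\in I_1,\ \ \gamma\le\beta_k\text{ for }k\in I_2\}.$$

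**Lemma 1.** We have $\Gamma=\{\gamma_u:u\in\operatorname{Sol}(\Sigma)\}$, and every member of $\Gamma$ has $\sum_S\gamma(S)=0$. Any $\gamma$ that satisfies the conditions on $H$ and the lower bounds has $\sum_S\gamma(S)\ge0$.

*Proof.* If $u$ is a solution, then $\partial_{ij}\gamma_u=0$ on $H$, items 1–3 hold, and $|\gamma_u|\le2r$. Hence $\gamma_u\in\Gamma$. Its sum is zero because $\sum_T\chi(T)=0$.

Conversely, let $\gamma\in\Gamma$ and fix $\xi$ and $R$. As a function of $T$, $\gamma$ is supermodular and vanishes at $\emptyset$, $Y$, $aa'$, $ab'$, $ba'$ and $bb'$. Therefore $\gamma(a)+\gamma(a')\le0$. Adding
$$\gamma(aa')+\gamma(ab')\le\gamma(a)+\gamma(aa'b'),\qquad \gamma(aa'b')+\gamma(ba')\le\gamma(a')+\gamma(Y)$$
gives the reverse inequality. By symmetry,
$$\gamma(a)=\gamma(b)=-\gamma(a')=-\gamma(b')=:\phi(\xi,R).$$
The function $\gamma-\chi\phi$ is supermodular in $T$ and vanishes at $\emptyset$ and on singletons, so it is increasing. It also vanishes at $Y$. Hence $\gamma=\chi\phi$.

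Taking $T=\{a\}$ and $T=\{a'\}$ shows that $\partial_{ij}\phi=0$ for every pair of $H$ outside $Y$. Thus $\phi$ is modular in $R$. Since $\phi(\xi,\emptyset)=0$, we get $\phi=\sum_{s\in R}u_s(\xi)$, where $u_s=\partial_s\phi$ depends only on $J_s$. Items 2 and 3 say that $u$ is a solution.

For the last claim, fix $\xi$ and $R$, and use $\partial_{ab}\gamma\ge0$ and then $\partial_{a'b'}\gamma\ge0$:
$$\sum_T\gamma(T)\ge2\!\!\sum_{|T\cap\{a,b\}|=1}\!\!\gamma(T)\ge4\big(\gamma(aa')+\gamma(ab')+\gamma(ba')+\gamma(bb')\big)\ge0.\qquad∎$$

### 3.2 Definition of the loss

Choose an integer $K\ge8r$ that bounds every $|\alpha_k|$ and $|\beta_k|$. For $S\subseteq U$ put
$$\pi(S)=K\cdot\#\{\text{pairs inside }S\text{ that are not in }H\},\qquad \rho(S)=K(1+|S|).$$
Let $L=2\rho(U)$ and $\tau=\pi(U)+2\rho(U)$. Introduce new elements
$$C_1=\{t,t'\}\cup\{v_k,w_k:k\in I_1\},\qquad C_2=\{v_k,w_k:k\in I_2\},\qquad C=C_1\cup C_2.$$
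Write subsets of $V_0=U\sqcup C$ as $(S,Z)$. We *mark* the following pairs and give each an affine *demand* $\lambda_{ij}$.

| | Marked pair | Demand |
|---|---|---|
| (D1) | $\{i,j\}\subseteq U$, not in $H$ | $K(1-x_{t'})$ |
| (D2) | $\{i,t\}$, $i\in U$ | $2K-2K\sum_{c\in C\setminus\{t\}}(1-x_c)$ |
| (D3) | $\{v_k,w_k\}$, $k\in I_1$ | $\rho+\alpha_k-L\sum_{c\in C_1\setminus\{v_k,w_k\}}(1-x_c)$ |
| (D4) | $\{v_k,w_k\}$, $k\in I_2$ | $\rho-\beta_k-L\sum_{c\in C\setminus\{v_k,w_k\}}(1-x_c)$ |

Demands (D1) and (D2) will control $g$ at $Z=\emptyset$ and $Z=C$. Demands (D3) and (D4) will then bound $g$ at $Z=C_1$ from below and from above.

Let $l_1=\sum x_ix_j\lambda_{ij}$, summed over marked pairs. This polynomial is cubic. No monomial of $x_ix_j\lambda_{ij}$ contains a marked pair other than $\{i,j\}$. Hence $\partial_{ij}l_1=\lambda_{ij}$ for every marked pair.

We dispose of the unmarked pairs by adding a cut function, a device used in [15]. Let $\operatorname{cut}(A)$ count the unmarked pairs with exactly one element in $A$. Let $\|l_1\|$ be the sum of the absolute values of the coefficients of $l_1$. Define
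$$l_0=l_1+\big(\tau-l_1(V_0)\big)x_{t'}+\big(\tau+2\|l_1\|\big)\operatorname{cut}.$$
Then $\partial_{ij}l_0=\lambda_{ij}$ on marked pairs and $\partial_{ij}l_0\le0$ on the others.

The element $t'$ lies in no marked pair, so $\operatorname{cut}(A)\ge1$ unless $A$ is $\emptyset$ or $V_0$. Consequently $l_0(A)\ge\tau=l_0(V_0)$ for all $A\ne\emptyset$. It follows that $g\in\mathcal G_+$ is admissible for $l_0$ iff $\partial_{ij}g\ge\lambda_{ij}$ on all marked pairs, and that it is then tight iff $g(V_0)\le\tau$.

Finally, we make the loss increasing. Let $V=V_0\sqcup\{o,o'\}$, $p_0=|V_0|$ and $N=\|l_0\|$. For $A\subseteq V_0$ and $P\subseteq\{o,o'\}$, set
$$\mu=N|A|\max\{x_o,x_{o'}\}+Np_0x_ox_{o'},\qquad \nu=N|A|(1-x_ox_{o'}),\qquad l(A,P)=l_0(A)+\mu+\nu.$$
For $|P|=0,1,2$, the sum $\mu+\nu$ equals $N|A|$, $2N|A|$ and $N|A|+Np_0$ respectively. Since $|\partial_il_0|\le N$, the loss $l$ is increasing. It is also cubic.

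### 3.3 Properties of the loss

We show that each $\gamma\in\Gamma$ gives a tight decomposition (Lemma 2), that every decomposition dominates one of the same form (Lemma 3), and that passing from $l_0$ to $l$ preserves this structure (Lemma 4).

Let $\theta_1=\prod_{c\in C_1}x_c$ and $\theta=\prod_{c\in C}x_c$. For any $\gamma:2^U\to\mathbb R$, define
$$g_\gamma(S,Z)=\pi+\theta_1(\rho+\gamma)+\theta(\rho-\gamma).$$

**Lemma 2.** If $\gamma\in\Gamma$, then $g_\gamma$ is admissible and tight for $l_0$.

*Proof.* Lemma 1 gives $|\gamma|\le2r\le K/4$, so $\rho\pm\gamma$ are non-negative and increasing. Hence every second difference of $g_\gamma$ involving an element of $C$ is non-negative. For $i,j\in U$,
$$\partial_{ij}g_\gamma=\partial_{ij}\pi+(\theta_1-\theta)\,\partial_{ij}\gamma,\qquad \theta_1-\theta\in\{0,1\}.$$
On $H$ this is non-negative because $\gamma\in\Gamma$. Off $H$ it is non-negative because $|\partial_{ij}\gamma|\le K$. Thus $g_\gamma\in\mathcal G_+$, and it suffices to check each demand where it is positive.

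- For (D1), $t'\notin Z$, so $\partial_{ij}g_\gamma=K$.
- For (D2), $Z\supseteq C\setminus\{t\}$, so $\partial_{it}g_\gamma=2\partial_i\rho=2K$.
- For (D3), $Z\supseteq C_1\setminus\{v_k,w_k\}$ because $\rho+\alpha_k\le L$. Then $\partial_{v_kw_k}g_\gamma\ge\rho+\gamma\ge\rho+\alpha_k$.
- For (D4), similarly $Z\supseteq C\setminus\{v_k,w_k\}$. Then $\partial_{v_kw_k}g_\gamma=\rho-\gamma\ge\rho-\beta_k$.

Finally, $g_\gamma(V_0)=\tau$. ∎

**Lemma 3.** Let $g$ be admissible for $l_0$, and put $\gamma=g(\cdot,C_1)-\pi-\rho$. Then $g\ge g_\gamma$ and $\sum_S\gamma(S)\ge0$. If $g$ is tight, then $\gamma\in\Gamma$.

*Proof.* By (D1) and the supermodularity of $g$, the function $g(\cdot,\emptyset)-\pi$ is supermodular. It is zero at $\emptyset$ and non-negative on singletons, so it is non-negative and increasing.

On $H$ we have $\partial_{ij}\gamma=\partial_{ij}g(\cdot,C_1)\ge0$. Put $\delta=g(\cdot,C)-\pi-2\rho$. Inequality (1), monotonicity, and demands (D3) and (D4) give
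$$g(\cdot,C_1)\ge g(\cdot,\emptyset)+\rho+\alpha_k,\qquad g(\cdot,C)\ge g(\cdot,C_1)+\rho-\beta_k.$$
Therefore
$$\gamma\ge\alpha_k\quad(k\in I_1),\qquad \gamma\le\beta_k+\delta\quad(k\in I_2).\tag{2}$$
Lemma 1 now gives $\sum_S\gamma(S)\ge0$. Applying (2) to the two bounds that vanish at $\emptyset$ gives $\delta(\emptyset)\ge0$.

For $i\in U$, demand (D2) and supermodularity give
$$\partial_ig(\cdot,C)\ge2K+\partial_ig(\cdot,C\setminus\{t\})\ge2K+\partial_ig(\cdot,\emptyset)\ge2K+\partial_i\pi.$$
So $\delta$ is increasing, and
$$0\le\delta\le\delta(U)=g(V_0)-\tau.\tag{3}$$

The function $g_\gamma$ equals $\pi$ when $C_1\not\subseteq Z$, equals $g(\cdot,C_1)$ when $C_1\subseteq Z\ne C$, and equals $\pi+2\rho$ when $Z=C$. In each case it is at most $g$. If $g$ is tight, then (3) forces $\delta=0$, and (2) gives $\gamma\in\Gamma$. ∎

**Lemma 4.** If $g$ is admissible for $l_0$, then $g+\mu$ is admissible for $l$. If $G$ is admissible for $l$, then $g=G(\cdot,\emptyset)$ is admissible for $l_0$ and $G\ge g+\mu$. Both passages preserve tightness. In particular, $\mathcal D(l)=\{g+\mu:g\in\mathcal D(l_0)\}$.

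*Proof.* For $i\in V_0$ we have $\partial_{io}\mu=N(1-x_{o'})$, and symmetrically for $o'$. Also $\partial_{oo'}\mu=N(p_0-|A|)$. Hence $\mu\in\mathcal G_+$. The function $\nu$ is non-negative and submodular. This proves the first assertion, including tightness.

Let $G$ be admissible for $l$. Its restriction $g$ is admissible for $l_0$, because $l(\cdot,\emptyset)-l_0$ is modular. We have $\partial_{io}l=N$ when $o'$ is absent, and symmetrically. By supermodularity, $\partial_iG(\cdot,P)\ge\partial_ig+N$ for every $P\ne\emptyset$. By (1), $G(\emptyset,\{o,o'\})\ge\partial_{oo'}l(\emptyset)=Np_0$. Summing increments gives $G\ge g+\mu$.

If $G\le l$, then $g\le l_0$, because $\nu=0$ at $P=\{o,o'\}$. ∎

**Theorem 1 (Universality).** From a system $\Sigma$ one can compute, in polynomial time, an increasing cubic loss $l$ with integer coefficients on $p=n+5r+2m+36$ elements. There are sets $A(\xi,s)$ and integers $c(\xi,s)$, each computable in polynomial time, such that the affine map
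$$(\Phi g)_s(\xi)=g\big(A(\xi,s)\big)-c(\xi,s)$$
has the following properties.

1. $\Phi$ sends every tight $g$ to a solution of $\Sigma$.
2. If $\Sigma$ has a solution, then $\Phi$ is a bijection from $\mathcal D(l)$ onto $\operatorname{Sol}(\Sigma)$, and every member of $\mathcal D(l)$ is tight.

*Proof.* Take the loss of Section 3.2. For $S=(\xi,\{s\},\{a\})$, let $A(\xi,s)=S\cup C_1$ and $c(\xi,s)=\pi(S)+\rho(S)$. By Lemma 4 it suffices to treat $l_0$. The first assertion follows from Lemmas 3 and 1.

For the second, let $\sigma$ be the sum of all values of $g_\gamma$ when $\gamma\equiv0$. By Lemma 3, every admissible $g$ satisfies
$$\sum_Ag(A)\ \ge\ \sum_Ag_\gamma(A)\ =\ \sigma+\big(2^{|C_2|}-1\big)\sum_S\gamma(S)\ \ge\ \sigma.$$
By Lemmas 1 and 2, each $\gamma\in\Gamma$ gives a tight function that attains $\sigma$. Since $\Gamma\neq\emptyset$, the optimum is $\sigma$.

Any canonical $g$ must therefore equal its associated $g_\gamma$. Then $g(V_0)=\tau$, so $g$ is tight and $\gamma\in\Gamma$. Hence $\mathcal D(l_0)=\{g_{\gamma_u}:u\in\operatorname{Sol}(\Sigma)\}$, and $\Phi g_{\gamma_u}=u$. ∎

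## 4 Properties of $\mathbf D$ and $\mathbf B_{\mathbf D}$

We use three devices to write systems.

- **Coefficients.** The equation $u+\bar u=1$ creates a complement, and applying it twice creates a copy. So constraints may have any integer coefficients. A constraint with boundedly many unknowns and bounded coefficients costs $O(1)$ unknowns and constraints.
- **Gates.** The inequalities $u\ge1-u'$, $u\ge1-u''$ and $u\le2-u'-u''$ force $u=\operatorname{NAND}(u',u'')$ wherever the inputs are Boolean. The inputs may be unknowns or variables $\xi_i$. This is the usual simulation of circuits by linear programs [16].
- **Conditions.** If $u$ is the output of a circuit in $\xi$ and $|E|\le2$, then $-2(1-u)\le E\le2(1-u)$ imposes the linear equation $E=0$ exactly where the circuit accepts.

Auxiliary unknowns may depend on all the variables.

### 4.1 Uniqueness and size

**Theorem 2.** Every non-empty rational polytope is affinely isomorphic to $\mathcal D(l)$ for some increasing cubic loss with integer coefficients. For every $p\ge41$, there is such a loss on $p$ elements for which $\mathcal D(l)$ has dimension $2^{p-41}$.

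*Proof.* Scale the polytope into a unit cube, clear denominators, and apply Theorem 1 with $n=0$. For the second claim, take one unknown that depends on all $n$ variables, and no constraints. ∎

This refutes the uniqueness claimed in [1, Proposition 5]. The proof there infers that a vector with non-positive coordinate sum lies in the non-positive orthant. The next lemma, which does not restrict the degree, yields a smallest counterexample.

**Lemma 5.** Let $X\neq\emptyset$, and let $\lambda:2^X\to\{0,1\}$ be increasing with $\lambda(X)=1$. On $V=X\sqcup\{v,w\}$, define the increasing loss
$$l=x_vx_w\lambda+\sum_{\{i,j\}\ne\{v,w\}}\max\{x_i,x_j\}.$$
Then $l(V)=\binom p2$, and $x_vx_w$ is tight. The canonical functions are exactly the functions $x_vx_w\gamma$, where $\gamma$ has least sum among increasing supermodular functions on $2^X$ with $\gamma\ge\lambda$. Here $\gamma(\emptyset)$ need not be zero.

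*Proof.* An increasing $\{0,1\}$-valued function has second differences at most $1$. Hence $\partial_{vw}l=\lambda$, and all other second differences of $l$ are non-positive. So $g\in\mathcal G_+$ is admissible iff $\partial_{vw}g\ge\lambda$.

It follows that $x_vx_w\gamma$ is admissible for every increasing supermodular $\gamma\ge\lambda$. The choice $\gamma=1$ is tight, since $l\ge1$ on non-empty sets. Conversely, let $g$ be admissible. Then $\gamma(S)=g(S\cup\{v,w\})$ is increasing and supermodular, $\gamma\ge\lambda$ by (1), and $g\ge x_vx_w\gamma$. ∎

Take $X=\{a,b\}$ and $\lambda=\max\{x_a,x_b\}$. Every candidate $\gamma$ has sum at least $2(\gamma(a)+\gamma(b))\ge4$, and both $1$ and $x_a+x_b$ attain this value. By Proposition 1, their surrogates take the values $5/2$ and $2$ at $\frac12\mathbf 1_V$. Together with Theorem 2, this shows that both conditions in Proposition 2 are sharp.

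**Theorem 3.** For every $p=3k+2$ with $k\ge1$, there is an increasing loss with $l(V)=\binom p2$ that has a tight function bounded by $1$, but whose unique canonical function has $g(V)=2^{(p-2)/3}$. For every increasing loss, all canonical functions are bounded by $p^22^p\,l(V)$.

*Proof.* Let $X$ consist of $k$ triples $\{a_i,b_i,c_i\}$. Apply Lemma 5 with
$$\gamma^*=\prod_{i=1}^k(x_{a_i}+x_{b_i}x_{c_i}),\qquad\lambda=\min\{\gamma^*,1\}.$$
An increasing supermodular function $\phi$ on one triple satisfies
$$\phi(ab),\phi(ac)\ge\phi(a),\qquad\phi(b),\phi(c)\ge\phi(\emptyset),\qquad\phi(abc)+\phi(\emptyset)\ge\phi(a)+\phi(bc).\tag{4}$$
Its mean is therefore at least $\frac12\phi(a)+\frac14\phi(bc)+\frac14\phi(\emptyset)$.

Call a set *basic* if it meets each triple in $a$, $bc$ or $\emptyset$. Apply the last bound to the triples in turn. The mean of any candidate $\gamma$ is then at least a positively weighted sum of its values on basic sets. Since $\gamma\ge\lambda$, that sum is at least $(3/4)^k$, which is the mean of $\gamma^*$.

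So $\gamma^*$ is a minimizer, and every minimizer equals $\lambda$ on basic sets. Any triple may be treated first, so a minimizer satisfies (4) with equality in every triple, for every setting of the other triples. These equalities determine it from its basic values. Hence it is $\gamma^*$, and $\gamma^*(X)=2^k$.

For the upper bound, $l(V)\binom{|A|}2$ is admissible and has sum at most $p^22^p\,l(V)$. ∎

For this loss, Proposition 1 shows that $\mathbf B_{\mathbf D}$ is exponentially large at the zero score vector, although the choice $g=x_vx_w$ gives an extension.

### 4.2 Precision and running time

The next two theorems apply to every tight function. They therefore survive any change of selection rule that makes the surrogate an extension whenever this is possible.

**Theorem 4.** For every $k\ge3$, there is an increasing cubic loss on $O(k)$ elements, with integer coefficients of magnitude $k^{O(1)}$, that has a unique canonical function, which is tight. Every tight function for this loss has degree at least $k$ and takes a value with denominator $2^{2^k-1}$.

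*Proof.* Use two $k$-bit numbers $\xi,\xi'$ and unknowns $u(\xi),u'(\xi')$. Impose $u=u'$ if $\xi=\xi'$, $u=1$ if $\xi=0$, and $2u=u'$ if $\xi=\xi'+1$. These conditions have circuits of size $O(k)$, and all the constants in Section 3 are then polynomial in $k$.

The unique solution has
$$u(\xi)=2^{-\xi}=\prod_{i=0}^{k-1}\big(1-(1-2^{-2^i})\xi_i\big).$$
Apply Theorem 1, noting that $c(\cdot,s)$ has degree at most two. ∎

**Theorem 5.** Let $\mathcal L$ be a language decidable in time $2^{O(k)}$ on words of length $k$. One can construct, in time $k^{O(1)}$, an increasing cubic integer loss $l_k$ on $O(k)$ elements with a unique canonical function, which is tight. From any word $\omega$ of length $k$, one can compute in polynomial time a point $z_\omega$ and a number $b_\omega$ such that every tight $g$ satisfies
$$\mathbf B_g(z_\omega)=b_\omega-\tfrac12\,[\omega\in\mathcal L].$$
Consequently, evaluating $\mathbf B_{\mathbf D}$ to additive error $1/5$ on such losses is EXPTIME-hard, and cannot be done in time $2^{o(p)}$.

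*Proof.* We encode a computation table succinctly, in the manner of [17]. Fix a one-tape machine for $\mathcal L$ that runs for $2^{O(k)}$ steps on a cyclic tape of length $2^{O(k)}$, and then remains fixed with its answer in cell $0$.

An *address* consists of an input word, a time and a tape position, and has $O(k)$ bits. The content at an address, including any head state, has $O(1)$ bits. At positive times it is a fixed Boolean function of the contents at three predecessor addresses. Equality of addresses, the predecessor relation and the initial content all have circuits of size $O(k)$.

Use four addresses $\xi^0,\dots,\xi^3$ and four vectors of unknowns $u^i$, where $u^i$ depends only on $\xi^i$. Impose:

- $u^i=u^0$ if $\xi^i=\xi^0$;
- $u^0$ equals the initial content if $\xi^0$ has time zero;
- $u^0$ equals the output of the transition circuit on $u^1,u^2,u^3$ if $\xi^1,\xi^2,\xi^3$ are the predecessors of $\xi^0$.

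The true computation table is a solution. In any solution, the first condition makes the four vectors the same function of their addresses. Induction on time shows that this function is the true table, and all gate values are then forced. So the solution is unique.

Apply Theorem 1. For a computable set $A_\omega$ and integer $c_\omega$, every tight $g$ has $g(A_\omega)=c_\omega+[\omega\in\mathcal L]$. Proposition 1 gives the formula, with $z_\omega=\frac12\mathbf 1_{A_\omega}$ and $b_\omega=\frac12(l_k(A_\omega)-c_\omega)$.

By padding, $\mathcal L$ may be chosen EXPTIME-complete. By the time hierarchy theorem [18], it may also be chosen outside $\mathrm{DTIME}(2^k)$. ∎

The linear program defining $\mathbf D$ has size $2^{O(p)}$, so solving it directly is optimal up to the constant in the exponent. In particular, the polynomial-time oracle assumed in [1, Theorem 5] cannot be implemented for all cubic losses.

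### 4.3 Losses with a non-negative submodular component

We now turn to the family whose characterization is left open in [1]. For quadratic losses, the proof of Proposition 2 reduces membership to minimizing the submodular function $l-g^*$, which takes polynomial time. At degree three there is no polynomial-time test, either for this family or for the class of Bai and Bilmes [9].

**Theorem 6.** The following problems are EXPTIME-complete.

1. Given an increasing cubic loss, decide whether it is the sum of a non-negative submodular function and a member of $\mathcal G_+$.
2. Given a cubic loss, decide whether it is the sum of an increasing submodular function and a member of $\mathcal G_+$.

*Proof.* Both are linear feasibility problems of exponential size.

Take an EXPTIME-complete $\mathcal L$ in Theorem 5, and add to its system the condition that the answer bit for $\omega$ is $1$. The new system is solvable iff $\omega\in\mathcal L$. By Theorem 1, this holds iff its loss has a tight function. This proves the first claim.

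For the second, let $l_0$ and $\tau$ come from this system. Then $\omega\in\mathcal L$ iff $l_0$ has an admissible $g$ with $g(V_0)\le\tau$. On $V'=V_0\sqcup\{e,d,d'\}$, with $A$ denoting the part of the argument in $V_0$, define
$$l'=l_0(A)-\|l_0\|\tbinom{|A|}2(1-x_e+x_{d'})+\tau|A|x_d(x_{d'}-x_e)-M\!\!\sum_{\{i,j\}\cap\{e,d'\}\ne\emptyset}\!\!x_ix_j+\text{(modular)}.$$
Choose $M$ so that $\partial_{ij}l'\le0$ on every pair meeting $\{e,d'\}$. Choose the modular term so that $\partial_il'(V')$ is $\tau$ for $i\in V_0\cup\{e\}$ and $(p_0+1)\tau$ for $i\in\{d,d'\}$. For admissible $g'$, the submodular function $l'-g'$ is increasing iff $\partial_ig'(V')\le\partial_il'(V')$ for all $i$.

Suppose $g$ is admissible for $l_0$ with $g(V_0)\le\tau$. Then $\psi=\tau(|A|+x_e)-x_eg$ is non-negative and increasing. Put $g'=x_eg+x_dx_{d'}\psi$. Its second differences inside $V_0\cup\{e\}$ are $(1-x_dx_{d'})\partial_{ij}(x_eg)$, and the others are non-negative by the properties of $\psi$. So $g'\in\mathcal G_+$.

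For $i,j\in V_0$, the value $\partial_{ij}l'$ can be positive only when $x_e=1$ and $x_{d'}=0$. There $\partial_{ij}g'=\partial_{ij}g\ge\partial_{ij}l'$. Also
$$\partial_{id}g'=x_{d'}(\tau-x_e\partial_ig)\ge\tau(x_{d'}-x_e)=\partial_{id}l'.$$
Thus $g'$ is admissible. Its increments at $V'$ are $\tau$ on $V_0\cup\{e\}$ and at most $(p_0+1)\tau$ on $\{d,d'\}$, so $l'-g'$ is increasing.

Conversely, suppose $g'$ is admissible and $l'-g'$ is increasing. By supermodularity, $\partial_ig'\le\tau$ everywhere for $i\in V_0\cup\{e\}$. For $i\in V_0$ and $A\subseteq V_0$,
$$\partial_ig'(A)\le\partial_ig'(A\cup\{d'\})\le\partial_ig'(A\cup\{d,d'\})-\tau\le0.$$
So $g'$ vanishes on subsets of $V_0$. Then $g(A)=g'(A\cup\{e\})-g'(\{e\})$ is admissible for $l_0$, and $g(V_0)\le\partial_eg'(V_0)\le\tau$. ∎

One might instead replace the loss by a nearby member of the family. This is always possible, but the necessary distortion can be exponential.

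**Theorem 7.** For every increasing loss $l$, there is $l'\in\mathcal G_+$ with $l\le l'\le(3/2)^p\,l$. If $p\ge6$ is a multiple of $3$, there is an increasing loss $l$ such that $\Lambda\ge3^{p/3}$ whenever $l\le l'\le\Lambda l$ and $l'$ has a tight function.

*Proof.* Put $l'(A)=\sum_{B\subseteq A}2^{-|A\setminus B|}l(B)$. The two bounds follow from monotonicity. For $i,j\notin A$,
$$\partial_{ij}l'(A)=\sum_{B\subseteq A}2^{-|A\setminus B|}\Big(l(B\cup\{i,j\})-\tfrac12l(B\cup\{i\})-\tfrac12l(B\cup\{j\})+\tfrac14l(B)\Big)\ge0.$$

For the lower bound we use the configuration of Moon and Moser [19]. Partition $V$ into triples. Let $l(A)=1$ if $A$ meets every triple, and $l(A)=0$ otherwise.

Then $l'$ vanishes on singletons. Its non-negative submodular component does too, and is therefore zero. So $l'$ is supermodular and vanishes whenever a triple is missed. It is thus superadditive within each triple. Splitting the triples in turn shows that $l'(V)$ is at least the sum of $l'$ over the $3^{p/3}$ transversals, and each term is at least $1$. ∎

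## 5 Sørensen-Dice loss

None of these difficulties affects the main example of [1], whose decomposition is obtained there from a linear program of quadratic size. With $m\ge1$ positive labels, $n$ false negatives and $q$ false positives, the loss is $F(n,q)=(n+q)/(2m-n+q)$.

**Proposition 3.** The Sørensen-Dice loss has the unique canonical function
$$g^*=\frac{n(n-1)}{(2m-n)(2m-1)},$$
and this function is tight.

*Proof.* Put $Q=2m-n+q$. For real $0\le n\le m$ and $q\ge0$,
$$F_q=\frac{2(m-n)}{Q^2},\quad F_{qq}=-\frac{4(m-n)}{Q^3},\quad F_{nq}=-\frac{2(n+q)}{Q^3},\quad F_{nn}=\frac{4(m+q)}{Q^3},\quad F_{nnq}=-\frac{4(m+n+2q)}{Q^4}.$$
We have $g^*=F(n,0)-nF(1,0)$. The signs above show that $g^*\in\mathcal G_+$ and that all second derivatives of $F-g^*$ are non-positive. They also give $g^*\le F(n,0)\le F(n,q)$. So $g^*$ is admissible and tight.

Let $g$ be admissible. On subsets of the positive labels, $g-g^*$ is supermodular and non-negative on singletons, so $g\ge g^*$ there. Since $g$ is increasing and $g^*$ ignores false positives, $g\ge g^*$ everywhere. ∎

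## 6 Discussion and Conclusions

We have determined the possible solution sets of the canonical decomposition. For integer-valued losses they are, up to affine isomorphism, exactly the non-empty rational polytopes. Degree three is the threshold. A quadratic loss has one explicit canonical decomposition, whereas a cubic loss can force every tight decomposition to contain an exponentially long computation.

These are worst-case results about surrogates built by decomposition. They do not rule out other convex surrogates, and the Sørensen-Dice loss shows that structured losses can behave well.

Two exponential rates remain undetermined. Up to polynomial factors, the largest ratio of a canonical component to $l(V)$, over increasing losses, lies between $2^{p/3}$ and $2^p$ by Theorem 3. The optimal distortion in Theorem 7 lies between $3^{p/3}\approx1.442^p$ and $1.5^p$.
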